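# A Short Proof of the Asymptotic Duality Theorem over Closed Convex Sets

Claude

*Autonomous unpublished manuscript*

Ben-Israel, Charnes and Kortanek showed that a linear program over a closed convex set in $R^n$ containing the origin, together with its dual, has exactly eleven duality states. We derive their theorem from one classical separation argument, and obtain all eleven states from one set in $R^3$ and one equation.

## Introduction

For a closed convex set $K\subset R^n$ containing $0$, write $K_{-1}^*=\{z\in R^n:(z,x)\ge -1\text{ for all }x\in K\}$. Given $A\in R^{m\times n}$, $b\in R^m$ and $c\in R^n$, consider the problems

$$\text{(I)}\qquad \sup\,(c,x)\quad\text{s.t.}\quad Ax=b,\quad x\in K,$$

$$\text{(II)}\qquad \inf\,\{(b,y)+\eta\}\quad\text{s.t.}\quad A^Ty-c\in\eta K_{-1}^*,\quad \eta\ge 0.$$

The main result of Ben-Israel, Charnes and Kortanek [2, Theorem 3] lists the possible states of this pair and relates the values of the two problems to their limiting values. Its proof passes to a cone in $R^{n+1}$, computes the closure and the dual of that cone, and shows each problem equivalent to a conic one. The classification and the examples are then taken from [1], which builds on Duffin [4]. Related classifications are given by Kortanek [5] and by Luo, Sturm and Zhang [7].

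The shortest route to the value relations known to us is conjugate duality [8, Section 30]. It uses the biconjugation theorem and closures of possibly improper functions. The case of two inconsistent problems, which contains four of the states, needs separate attention there, and examples must still be supplied.

The proof below assumes only the existence of nearest points in closed convex sets. It has three steps.

- One lemma, applied directly to (I) and to (II), gives the value relations, including those for inconsistent problems (Sections 1 and 2).
- The states are counted as $1+3+3+4$, according to which problems are consistent (Section 3).
- One set $K\subset R^3$ and one equation produce every state as $b$ and $c$ vary (Section 4). No smaller dimension suffices.

We claim no novelty for the separation argument or for the value relations. The argument goes back to Duffin and also underlies [8]; its formulation for a set of residuals and values follows the geometric viewpoint of [3]. The simplification lies in using it with no intermediate theory, in the count, and in the single example. That example combines two familiar sources of degeneracy, a hyperbola and a rotated quadratic cone (compare [6, Section 1.2]). We have not found it in the literature.

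### Notations and Definitions

Throughout, $K$, $A$, $b$, $c$ are as above. Round brackets $(\cdot,\cdot)$ denote the inner product, and square brackets denote ordered pairs and triples. Put

$$H=\{[z,\eta]:\eta\ge0,\ z\in\eta K_{-1}^*\}.$$

This is the convex cone generated by $K_{-1}^*\times\{1\}$. By definition, the condition

$$(z,x)+\eta\ge0\qquad\text{for all }x\in K \tag{1}$$

is necessary for $[z,\eta]\in H$, and it is sufficient when $\eta>0$.

The feasible points and the asymptotically feasible sequences are

$$\begin{aligned}
F(I)&=\{x\in K:Ax=b\},\\
AF(I)&=\{\{x_k\}: x_k\in K,\ Ax_k\to b\},\\
F(II)&=\{[y,z,\eta]:[z,\eta]\in H,\ A^Ty-z=c\},\\
AF(II)&=\{\{[y_k,z_k,\eta_k]\}:[z_k,\eta_k]\in H,\ A^Ty_k-z_k\to c\}.
\end{aligned}$$

With $\sup\varnothing=-\infty$ and $\inf\varnothing=+\infty$, the values and the limiting values are

$$s(I)=\sup_{F(I)}(c,x),\qquad sls(I)=\sup_{AF(I)}\ \limsup_k\,(c,x_k),$$

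$$i(II)=\inf_{F(II)}\{(b,y)+\eta\},\qquad ili(II)=\inf_{AF(II)}\ \liminf_k\,\{(b,y_k)+\eta_k\}.$$

These agree with [2] up to two points of notation. First, the sequences in [2] carry a second scalar $\zeta_k\ge 0$, with $z_k\in\zeta_kK_{-1}^*$ and $\eta_k-\zeta_k\to0$. Replacing $\eta_k$ by $\zeta_k$ changes no limit, so one scalar suffices. Second, the term $\eta$ of the objective of (II) is missing from formula (20) of [2], and we restore it.

**Definitions.** The terminology is that of [1, 2].

(i) A problem is CONS (consistent) if its set $F$ is nonempty, and INC otherwise. It is AC (asymptotically consistent) if its set $AF$ is nonempty, and SINC (strongly inconsistent) otherwise.

(ii) A CONS problem is BD (bounded) if its value is finite, and UBD otherwise.

(iii) If (I) is AC, it is IAC (improperly AC), ABD (asymptotically bounded) or AUBD (asymptotically unbounded) according as $sls(I)$ is $-\infty$, finite or $+\infty$. If (II) is AC, it is IAC, ABD or AUBD according as $ili(II)$ is $+\infty$, finite or $-\infty$. The label PAC of [2] means ABD or AUBD.

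Constant sequences show that $s(I)\le sls(I)$ and $ili(II)\le i(II)$. Each problem is therefore in exactly one of seven states:

CONS ABD; CONS BD AUBD; CONS UBD; INC ABD; INC AUBD; IAC; SINC.

A *duality state* is one of the 49 pairs formed by a state of (I) and a state of (II).

## 1. The Separation Lemma

If $C$ is a nonempty convex set in a Euclidean space and $a\notin cl\,C$, there is a vector $v$ such that

$$(v,x-a)\le-1\qquad\text{for all }x\in C. \tag{2}$$

Indeed, the point $q$ of $cl\,C$ nearest to $a$ satisfies $(a-q,x-q)\le0$ on $C$, so $v=(a-q)/\|a-q\|^2$ will do.

**Lemma.** *Let $S\subset R^N\times R$ be nonempty and convex, and put*

$$g(w)=\sup\{r+(w,u):[u,r]\in S\},\qquad \mu=\inf_{w\in R^N} g(w).$$

*Call a sequence $\{[u_k,r_k]\}$ in $S$ admissible if $u_k\to0$.*

(a) *Every admissible sequence has $\limsup r_k\le\mu$.*

(b) *If an admissible sequence exists, or if $\mu$ is finite, then some admissible sequence has $r_k\to\mu$.*

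*Proof.* (a) For every $w$ we have $r_k\le g(w)-(w,u_k)$. Let $k\to\infty$ and take the infimum over $w$.

(b) If $\mu=-\infty$, an admissible sequence exists by hypothesis, and (a) applies. Otherwise fix a real $t<\mu$. We claim that $[0,t]$ lies in the closure of the convex set

$$T=\{[u,r-s]:[u,r]\in S,\ s\ge0\}.$$

If not, (2) gives $w$ and $\lambda$ with

$$(w,u)+\lambda(r-t)\le-1\qquad\text{for all }[u,r]\in T.$$

Letting $r\to-\infty$ shows that $\lambda\ge0$. If $\lambda>0$, then $g(w/\lambda)<t<\mu$, which is impossible. Thus $\lambda=0$, and $(w,u)\le-1$ on $S$. Consequently no sequence is admissible. Also $g(w'+sw)\le g(w')-s$ for all $w'$ and all $s>0$, so $\mu$ is not finite. This contradicts the hypothesis and proves the claim.

Now take real numbers $t_k<\mu$ tending to $\mu$. The claim provides $[u_k,r_k]\in S$ with $\|u_k\|<1/k$ and $r_k>t_k-1/k$. By (a), $r_k\to\mu$. Q.E.D.

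## 2. The Limiting Values

**Theorem 1.** (a) *We have $sls(I)\le i(II)$. If (I) is AC or $i(II)$ is finite, then $(c,x_k)\to i(II)$ for some sequence in $AF(I)$.*

(b) *We have $ili(II)\ge s(I)$. If (II) is AC or $s(I)$ is finite, then $(b,y_k)+\eta_k\to s(I)$ for some sequence in $AF(II)$.*

*Proof.* In each part we apply the Lemma to the set of pairs [residual, objective], with the sign of the objective reversed in (b). The admissible sequences are then the images of the asymptotically feasible ones, so only $\mu$ has to be identified.

(a) For $S=\{[b-Ax,\ (c,x)]:x\in K\}$,

$$g(y)=(b,y)+h(y),\qquad\text{where } h(y)=\sup_{x\in K}\,(c-A^Ty,x).$$

Since $0\in K$, we have $h(y)\ge0$. By (1), the pair $y,\eta$ is feasible for (II) if $\eta>h(y)$, and only if $\eta\ge h(y)$. Hence $\mu=i(II)$.

(b) For $S=\{[A^Ty-z-c,\ -(b,y)-\eta]:y\in R^m,\ [z,\eta]\in H\}$,

$$g(x)=-(c,x)+\sup_{y}\,(y,Ax-b)+\sup_{[z,\eta]\in H}\{-(z,x)-\eta\}.$$

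The first supremum is $0$ if $Ax=b$, and $+\infty$ otherwise. The second is $0$ if $x\in K$, by (1).

If $x\notin K$, then, $K$ being closed, (2) gives $v$ with $(v,x'-x)\le-1$ for all $x'\in K$. Taking $x'=0$ shows that $(v,x)\ge1$. The pair $z=-v$, $\eta=(v,x)-\tfrac12$ thus has $\eta>0$ and satisfies (1), so it lies in $H$. Since $-(z,x)-\eta=\tfrac12$ and $H$ is a cone, the second supremum is $+\infty$.

Therefore $g(x)=-(c,x)$ on $F(I)$ and $g(x)=+\infty$ elsewhere. Hence $\mu=-s(I)$. Q.E.D.

## 3. The Duality States

The following is Theorem 3 of [2], with the same numbering of the states. Parts (a) and (b) are stated for every state in which the relevant problem is AC. They contain the corresponding assertions of [2], which concern states 1, 2, 3 and states 1, 5, 7, respectively.

**Theorem 2.** *Let $K\subset R^n$ be closed and convex with $0\in K$, and let $A\in R^{m\times n}$, $b\in R^m$, $c\in R^n$. Then the pair (I), (II) is in one of the eleven states of Table A, and each of these states occurs for suitable data. In addition:*

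(a) *Outside states 4, 6, 10, we have $sls(I)=i(II)$, and $(c,x_k)\to i(II)$ for some sequence in $AF(I)$.*

(b) *Outside states 8, 9, 10, we have $ili(II)=s(I)$, and $(b,y_k)+\eta_k\to s(I)$ for some sequence in $AF(II)$.*

(c) *In state 1, $sls(I)=i(II)\ge ili(II)=s(I)$.*

**TABLE A**

| State | $s(I)$ | $i(II)$ | Problem (I) | Problem (II) |
|:-:|:-:|:-:|:--|:--|
| 1 | finite | finite | CONS ABD | CONS ABD |
| 2 | $-\infty$ | finite | INC ABD | CONS BD AUBD |
| 3 | $-\infty$ | $-\infty$ | IAC | CONS UBD |
| 4 | $-\infty$ | $-\infty$ | SINC | CONS UBD |
| 5 | finite | $+\infty$ | CONS BD AUBD | INC ABD |
| 7 | $+\infty$ | $+\infty$ | CONS UBD | IAC |
| 8 | $+\infty$ | $+\infty$ | CONS UBD | SINC |
| 6 | $-\infty$ | $+\infty$ | SINC | INC AUBD |
| 9 | $-\infty$ | $+\infty$ | INC AUBD | SINC |
| 10 | $-\infty$ | $+\infty$ | SINC | SINC |
| 11 | $-\infty$ | $+\infty$ | INC AUBD | INC AUBD |

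*Proof.* Theorem 1 gives $s(I)\le i(II)$ and the following rule.

> The limiting value of an AC problem equals the value of the other problem. A problem can be SINC only if the value of the other problem is infinite.

We apply the rule in four cases.

*Both problems are CONS.* Both values are finite, which gives state 1.

*Only (II) is CONS.* Here $s(I)=-\infty$, so (II) is AUBD. If $i(II)$ is finite, then (I) is ABD, which gives state 2. If $i(II)=-\infty$, then (I) is IAC or SINC, which gives state 3 or 4.

*Only (I) is CONS.* Here $i(II)=+\infty$, so (I) is AUBD. If $s(I)$ is finite, then (II) is ABD, which gives state 5. If $s(I)=+\infty$, then (II) is IAC or SINC, which gives state 7 or 8.

*Neither is CONS.* Here $s(I)=-\infty$ and $i(II)=+\infty$, so each problem is AUBD or SINC. This gives states 6, 9, 10 and 11.

Problem (I) is AC outside states 4, 6, 10, and (II) is AC outside states 8, 9, 10. So (a) and (b) follow from Theorem 1, and together with $s(I)\le i(II)$ they give (c). The occurrence of all eleven states is Theorem 3 below. Q.E.D.

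## 4. The Examples

Write $x=\xi_1e_1+\xi_2e_2+\xi_3e_3$ in the standard basis of $R^3$, and let

$$K=\Big\{x\in R^3:\ \xi_3\ge0,\quad 0\le\xi_1\le\frac{\xi_3}{1+\xi_3},\quad \xi_2^2\le\xi_1\xi_3\Big\},\qquad Ax=\xi_1. \tag{3}$$

The conditions $\xi_1,\xi_3\ge0$ and $\xi_2^2\le\xi_1\xi_3$ describe the convex cone of positive semidefinite $2\times2$ matrices, and $\xi_3/(1+\xi_3)$ is concave for $\xi_3\ge0$. Thus $K$ is closed and convex, and it contains $0$.

**Theorem 3.** *For $K$ and $A$ as in (3), the duality states are those of Table B. In particular, all eleven occur.*

**TABLE B**

| | $b=0$ | $b=\frac12$ | $b=1$ | $b=2$ |
|:--|:-:|:-:|:-:|:-:|
| $c=0$ | 1 | 1 | 2 | 4 |
| $c=-e_3$ | 1 | 1 | 3 | 4 |
| $c=e_2$ | 5 | 7 | 11 | 6 |
| $c=e_3$ | 8 | 8 | 9 | 10 |

*Proof.* Whether (I) is CONS or AC depends only on $b$. The image of $K$ under $A$ is the interval $0\le\xi_1<1$. So (I) is CONS in the first two columns, INC but AC in the third, and SINC in the fourth.

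Whether (II) is CONS or AC depends only on $c$.

*For $c=0$ or $c=-e_3$, (II) is CONS.* Take $y=0$, $z=-c$, $\eta=1$.

*For $c=e_2$, (II) is INC but AC.* By (1), a feasible point would give $\xi_2\le\eta+y\xi_1\le\eta+|y|$ on $K$. This fails because

$$\tfrac12e_1+ke_2+2k^2e_3\in K\qquad(k=1,2,\dots). \tag{4}$$

On the other hand, $\xi_2\le k+\xi_2^2/k\le k+\xi_3/k$ on $K$. Hence $y_k=0$, $z_k=e_3/k-e_2$, $\eta_k=k$ defines a sequence in $AF(II)$.

*For $c=e_3$, (II) is SINC.* Since $ke_3\in K$ for all $k\ge 0$, condition (1) forces $(z,e_3)\ge0$ on $H$. The third coordinate of $A^Ty-z$ is thus at most $0$, and cannot approach $1$.

By Table A, these facts determine the state, apart from the choices between 2 and 3 and between 5 and 7.

Let $b=1$. For $c=0$ we have $sls(I)=0$, which is state 2. For $c=-e_3$, the condition $\xi_1\to1$ forces $\xi_3\to\infty$, so $sls(I)=-\infty$, which is state 3.

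Let $c=e_2$. For $b=0$, the equation $\xi_1=0$ forces $\xi_2=0$, so $s(I)=0$, which is state 5. For $b=\frac12$, (4) gives $s(I)=+\infty$, which is state 7. Q.E.D.

*Remark.* State 5 cannot occur when $n\le2$, so the dimension in (3) is the least possible.

*Proof.* In state 5, $s(I)$ is finite, and there are $x_0\in F(I)$ and $\{x_k\}\in AF(I)$ with $(c,x_k)\to+\infty$. We have $A\ne0$, since otherwise every $x_k$ would be feasible.

Since $\|x_k\|\to\infty$, along a subsequence $x_k/\|x_k\|$ tends to a unit vector $e$ with $Ae=0$ and $(c,e)\ge0$. For $t\ge0$, the point

$$x_0+te=\lim_k\Big(x_0+\frac{t}{\|x_k\|}(x_k-x_0)\Big)$$

lies in $K$, and hence in $F(I)$. Finiteness of $s(I)$ therefore gives $(c,e)=0$.

If $n\le2$, then $e$ spans the null space of $A$, so $c=A^Ty$ for some $y$. But then $(c,x_k)=(y,Ax_k)\to(y,b)$, a contradiction. Q.E.D.
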